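# Universal Filtering Without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual sequence over a finite alphabet is observed through a known discrete memoryless channel of full row rank, and is to be estimated causally. Weissman, Ordentlich, Weinberger, Somekh-Baruch and Merhav showed that a randomized filter can compete with any finite set of filters. They asked whether the randomization is necessary, and conjectured that following the empirically best filter would suffice.

We show that randomization is never necessary. Every filter can be replaced by a deterministic one whose expected cumulative loss is larger by at most $O(\log n)$ on every individual sequence, and whose excess loss obeys Hoeffding's tail bound to leading order. If no input symbol is transmitted noiselessly, the cost is $O(1)$ and the construction takes polynomial time. The conjecture, on the other hand, is false. In every nontrivial problem, any deterministic rule that consults the reference filters only along the observed sequence has nonvanishing regret against some pair of filters.

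## 1 Introduction

Randomization has been part of the prediction of individual sequences since Hannan [9]. It cannot be dropped there, because a deterministic binary predictor errs at every step on some sequence [5]. See [4] for the theory of competition with a set of experts.

The matter is less clear when the sequence is seen through noise, as in the sequential form of Robbins' compound decision problem [16], now called filtering. The sequence is fixed before the noise is drawn, so the noise might serve in place of coin tosses. Samuel [17] gave a nonrandomized rule for problems with a differentiable Bayes envelope. Deterministic filters are also known that compete with symbol-by-symbol rules (Van Ryzin [18]), Markov filters (Vardeman [19]) and finite-state filters (Ordentlich et al. [14]; see [21, Section 6]).

For an arbitrary finite reference class $\mathcal G$, the main theorem of Weissman et al. [21] gives regret $O(\sqrt{\ln|\mathcal G|/n})$, in expectation and with high probability, by means of a randomized filter. Section 6 of that paper leaves open whether a deterministic filter can compete with such a class at all, and conjectures that following the leader does so. As far as we know, both questions have remained open. The later universality results of [12, 22, 7] concern stochastic sources.

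We answer both questions. We prove the theorem of [21] with a deterministic filter, for every channel allowed there, and with a leading constant that is no larger. The proof converts an arbitrary randomized filter into a deterministic one. Consequently, for each reference class, the deterministic and randomized minimax regrets differ by $O((\log n)/n)$. Our construction examines what the experts would have done on noisy sequences that did not occur. We show that this is unavoidable, which disproves the conjecture.

Absorbing randomization into a diffuse observation is the idea of purification, due to Dvoretzky, Wald and Wolfowitz [6], with approximate versions in [1]. A related idea appears in complexity theory [8]. Noarov and Roth [13] recently derandomized multicalibration by fixing the randomness on light atoms and treating heavy atoms separately. Our basic rounding step is Raghavan's method of conditional expectations [15]. Filtering presents three further difficulties:

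- One filter must serve exponentially many input sequences, some of which generate little or no noise.
- The same noise is reused at all times, so rounding errors need not concentrate.
- The experts see the noise too, and may be correlated with anything extracted from it.

Section 2 states the main results, and Section 3 collects three lemmas. Section 4 constructs the deterministic filter. Section 5 gives the counterexample and the lower bound. Sections 6 and 7 discuss and summarize the results.

## 2 Problem Formulation and Main Result

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite, with $|\mathcal X|\ge2$. The channel matrix $\Pi$ has full row rank, and outputs that never occur are discarded. The loss $\Lambda(x,\hat x)$ is normalized to have minimum $0$ and maximum $1$. The sequence $\mathbf x=(x_1,x_2,\dots)$ is deterministic, and the $Z_t$ are independent with laws $\Pi(x_t,\cdot)$. The variables $U_t$ are i.i.d. uniform on $[0,1]$ and independent of the $Z_t$.

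A *filter* $\hat{\mathbf X}$ is a sequence of measurable maps $\hat X_t:\mathcal Z^t\times[0,1]\to\hat{\mathcal X}$. It is *deterministic* if these maps ignore their second argument. Its normalized loss is
$$L_{\hat{\mathbf X}}(x^n,Z^n,U^n)=\frac1n\sum_{t=1}^n\Lambda\big(x_t,\hat X_t(Z^t,U_t)\big),$$
and $L_{\hat{\mathbf X}}(x^n,Z^n)$ denotes the average of this quantity over $U^n$.

We use the correspondence between filters and predictors from [21]. Let $\mathcal S$ be the set of maps $s:\mathcal Z\to\hat{\mathcal X}$. A *predictor* $F$ assigns to each $z^{t-1}$ a distribution $F_t(z^{t-1})$ on $\mathcal S$. The predictor of a filter is the law of the map $z\mapsto\hat X_t(z^{t-1}z,U_t)$, and every predictor arises in this way. A deterministic filter amounts to a choice of one map $s_t(z^{t-1})$ for each string.

Fix $H$ with $\Pi H=I$. As in [21], put
$$\rho_x(s)=\sum_z\Pi(x,z)\Lambda(x,s(z)),\qquad \ell(z,s)=\sum_xH(z,x)\rho_x(s),$$
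so that
$$E\,\ell(Z_t,s)=\rho_{x_t}(s).\tag{1}$$
Define
$$r(z)=\max_{s,s'}\,[\ell(z,s)-\ell(z,s')],\qquad r=\max_z r(z),\qquad \sigma^2=\max_x\sum_z\Pi(x,z)r(z)^2 .$$

Call an input $x$ *noiseless* if $\Pi(x,\cdot)$ is a point mass, and *noisy* otherwise. The Z-channel, for example, has one input of each kind. Set
$$\kappa_n=\begin{cases}1&\text{if every input is noisy,}\\ 1+\ln n&\text{otherwise.}\end{cases}$$

In running times, arithmetic operations, exponentials, comparisons and evaluations of an expert's predictor each count as one operation. Implied constants may depend on $\Pi$, $\Lambda$ and $H$.

**Theorem 1** *There is a constant $K=K(\Pi,\Lambda,H)$ such that, for every finite set of filters $\mathcal G$ and every $n$, some deterministic filter $\tilde{\mathbf X}$ has the following properties.*

*1. For all $x^n$,*
$$EL_{\tilde{\mathbf X}}(x^n,Z^n)-\min_{\hat{\mathbf X}'\in\mathcal G}EL_{\hat{\mathbf X}'}(x^n,Z^n,U^n)\le\sigma\sqrt{\frac{\ln|\mathcal G|}{2n}}+\frac{K\kappa_n}{n}.$$

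*2. For all $x^n$ and $u>0$, with probability at least $1-(|\mathcal G|+4)e^{-u}$,*
$$L_{\tilde{\mathbf X}}(x^n,Z^n)-\min_{\hat{\mathbf X}'\in\mathcal G}L_{\hat{\mathbf X}'}(x^n,Z^n,U^n)\le\sigma\sqrt{\frac{\ln|\mathcal G|}{2n}}+\Big(r+\frac32\Big)\sqrt{\frac{2u}{n}}+\frac{K(\kappa_n+u)}{n}.$$

*3. If every input is noisy, one algorithm, the same for all $\mathcal G$, computes $\tilde{\mathbf X}$ in $|\mathcal G|\,n^{O(1)}$ operations. For the remaining channels, $\tilde{\mathbf X}$ runs within this bound given a fixed key of $O(n^3)$ bits, which depends on $\mathcal G$ but not on $x^n$.*

For comparison, Theorem 1 of [21] has $A=|\mathcal X|H_{max}$ in place of $\sigma$, where the subscript denotes the largest entry minus the smallest. Its proof allows $\ell_{max}$ in place of $A$. We have $\sigma\le r\le\ell_{max}$, and Section 6 shows that $r<A$. The passage to $\sigma$ is a routine refinement. The substance of Theorem 1 is that the filter is deterministic, and this comes from the following result.

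**Theorem 2** *There is a constant $K=K(\Pi,\Lambda)$ such that every filter $\hat{\mathbf X}$ has a deterministic counterpart $\tilde{\mathbf X}$ for which the excess loss*
$$D_n=n\big[L_{\tilde{\mathbf X}}(x^n,Z^n)-L_{\hat{\mathbf X}}(x^n,Z^n)\big]$$
*satisfies, for all $\mathbf x$, $n$ and $u>0$,*
$$ED_n\le K\kappa_n,\qquad P\Big(D_n>\sqrt{nu/2}+K(\kappa_n+u)\Big)\le3e^{-u}.\tag{2}$$

The term $\sqrt{nu/2}$ is exactly what Hoeffding's inequality gives for true randomization [21, Lemma 1].

Theorem 2 applies to the best randomized filter for a given class, whatever that filter is. Let $R_n(\mathcal G)$ be the infimum over all filters of
$$\max_{x^n}\Big[EL_{\hat{\mathbf X}}(x^n,Z^n)-\inf_{\hat{\mathbf X}'\in\mathcal G}EL_{\hat{\mathbf X}'}(x^n,Z^n)\Big],$$
and let $R_n^{\rm det}(\mathcal G)$ be the infimum over deterministic filters. The first inequality in (2) gives:

**Corollary 1** *For every class $\mathcal G$, finite or not, $0\le R_n^{\rm det}(\mathcal G)-R_n(\mathcal G)\le K\kappa_n/n$.*

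## 3 Prediction and Rounding

We use Hoeffding's lemma [10] throughout: a centered random variable $Y$ confined to an interval of length $c$ satisfies $Ee^{\theta Y}\le e^{\theta^2c^2/8}$.

The first lemma is the standard bound for exponential weighting [4]. Write $\ell(z_t,F_t)$ for the mean of $\ell(z_t,s)$ under $F_t(z^{t-1})$.

**Lemma 1** *Given predictors $F^1,\dots,F^N$ and $\eta>0$, let $F_t$ be the mixture of the $F^i_t$ with weights proportional to $\exp(-\eta\sum_{\tau<t}\ell(z_\tau,F^i_\tau))$. Then, for all $i$ and $z^n$,*
$$\sum_{t=1}^n\big[\ell(z_t,F_t)-\ell(z_t,F_t^i)\big]\le\frac{\ln N}{\eta}+\frac\eta8\sum_{t=1}^nr(z_t)^2.\tag{3}$$

*Proof:* The logarithm of the total unnormalized weight starts at $\ln N$. By Hoeffding's lemma, its increment at time $t$ is at most $-\eta\ell(z_t,F_t)+\eta^2r(z_t)^2/8$. Its final value is at least $-\eta\sum_t\ell(z_t,F^i_t)$. □

The second lemma is the rounding method of [15]. Let $I$ be a finite set, with a distribution $p_i$ on $\mathcal S$ for each $i\in I$. A *test* consists of weights $w_i\ge0$ and functions $\varphi_i:\mathcal S\to\mathbb R$, each function taking values in an interval of length $3$. The *error* of a choice $(s_i)_{i\in I}$ on this test is
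$$Y=\sum_{i\in I}w_i\Big(\varphi_i(s_i)-\sum_sp_i[s]\varphi_i(s)\Big).$$

**Lemma 2** *Given $J$ tests, each with $\sum_iw_i^2\le v$, one can find in $O(J|I||\mathcal S|)$ operations maps $s_i$ in the supports of the $p_i$ such that $|Y|\le3\sqrt{v\ln(2J)}$ for every test.*

*Proof:* Draw the $s_i$ independently from the $p_i$. The error $Y_j$ on test $j$ satisfies
$$Ee^{\theta Y_j}\le e^{9\theta^2v/8}\qquad(\theta\in\mathbb R).\tag{4}$$
Thus $\Psi=\sum_j(e^{\theta Y_j}+e^{-\theta Y_j})$ has mean at most $2Je^{9\theta^2v/8}$. Fix the $s_i$ one at a time, in a prescribed order, each time taking the first value in the support that minimizes the conditional mean of $\Psi$. That mean never increases. It is a sum of $2J$ products over $i$, so each step takes $O(J|\mathcal S|)$ operations. At the end, $|Y_j|\le\ln(2J)/\theta+9\theta v/8$ for $\theta>0$. Take $\theta=\sqrt{\ln(2J)/v}$. □

The third lemma reduces a tail bound to finitely many inequalities at each time. Given $\lambda_0\in(0,1]$, let $\varepsilon_t=1/(8t^2)$, and let $\Gamma_t$ be the set of integer multiples of $\varepsilon_t/t$ in $[0,\lambda_0]$. Then $|\Gamma_t|\le8t^3+1$. For random variables $T_t$ with $|T_t|\le t$, $t\ge0$, put
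$$W_t(\lambda)=\exp(\lambda T_t-\lambda^2t/8).$$

**Lemma 3** *Suppose that, for $1\le t\le n$ and $\lambda\in\Gamma_t$,*
$$EW_t(\lambda)\le(1+\varepsilon_t)\max\{1,EW_{t-1}(\lambda)\}.\tag{5}$$
*Then $EW_n(\lambda)\le2$ for all $\lambda\in[0,\lambda_0]$, and for $u>0$,*
$$P\big(T_n>\sqrt{nu/2}+u/\lambda_0\big)\le2e^{-u}.$$

*Proof:* Let $\Phi_t=\max_{0\le\lambda\le\lambda_0}EW_t(\lambda)$, so that $\Phi_t\ge1=\Phi_0$. If $\lambda'$ is $\lambda$ rounded down to $\Gamma_t$, then $W_t(\lambda)\le e^{\varepsilon_t}W_t(\lambda')$. Hence $\Phi_t\le e^{2\varepsilon_t}\Phi_{t-1}$, and $\Phi_n\le e^{\pi^2/24}<2$. Markov's inequality gives $P(T_n>u/\lambda+\lambda n/8)\le2e^{-u}$. Take $\lambda=\min\{\lambda_0,\sqrt{8u/n}\}$. □

## 4 Channel Noise as a Substitute for Randomization

We first prove Theorem 2. Let $F$ be the predictor of $\hat{\mathbf X}$. We choose the maps $s_t(z^{t-1})$ by induction on $t$. At each time, the rounding is made nearly unbiased both under the law of the observations and under that law tilted by the accumulated rounding error. The first requirement controls the mean, and the second controls the tail.

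If all inputs are noiseless, the rank assumption makes $x_t$ a function of $Z_t$, and a deterministic filter attains the least possible loss at every time. We may therefore assume that some input is noisy, and define $\alpha>0$ by
$$e^{-\alpha}=\max\{\Pi(x,z):x\text{ noisy},\ z\in\mathcal Z\}.$$

### 4-A The Test Functions

Define
$$\xi_t(x,z^t,s)=\Lambda(x,s(z_t))-\sum_{s'}F_t(z^{t-1})[s']\,\Lambda(x,s'(z_t)).$$
Without arguments, $\xi_t$ means $\xi_t(x_t,Z^t,s_t(Z^{t-1}))$. Thus $|\xi_t|\le1$ and $D_n=\sum_{t\le n}\xi_t$. For $\lambda\in[0,1]$, let
$$f_t(x,z^{t-1},s)=\sum_z\Pi(x,z)\,\xi_t(x,z^{t-1}z,s),$$
$$g^\lambda_t(x,z^{t-1},s)=\sum_z\Pi(x,z)\exp\big(\lambda\xi_t(x,z^{t-1}z,s)-\lambda^2/8\big).$$
These take values in $[-1,1]$ and $[0,e]$, so as functions of $s$ they may be used in Lemma 2. At $(x_t,Z^{t-1},s_t(Z^{t-1}))$ they equal the conditional means of $\xi_t$ and $e^{\lambda\xi_t-\lambda^2/8}$ given $Z^{t-1}$.

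When $s$ is drawn from $F_t(z^{t-1})$, the variable $\xi_t(x,z^t,s)$ is centered and confined to an interval of length $1$. Therefore
$$\sum_sF_t(z^{t-1})[s]\,f_t(x,z^{t-1},s)=0,\qquad\sum_sF_t(z^{t-1})[s]\,g_t^\lambda(x,z^{t-1},s)\le1.\tag{6}$$

### 4-B Channels Without Noiseless Inputs

Here the last $O(\log t)$ observations supply enough randomness. Let $\lambda_0=\min\{1,\alpha/4\}$ and $m_t=\lceil b\ln(2t)\rceil$, with a constant $b\ge1$ to be chosen. Take $t_0$ such that $m_t\le t-1$ and $m_{t+1}\le m_t+1$ for all $t\ge t_0$. For $t<t_0$, use the first map in the support of $F_t(z^{t-1})$. Put $T_t=\sum_{t_0\le\tau\le t}\xi_\tau$.

*Construction.* Let $t\ge t_0$ and $m=m_t$. For each $y\in\mathcal Z^{t-m-1}$ separately, apply Lemma 2 to the set $I$ of strings $z^{t-1}$ extending $y$, with distributions $F_t(z^{t-1})$. For each input word $x_{t-m}^t$ and each $\lambda\in\Gamma_t$, define weights summing to one by
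$$w^\lambda(z^{t-1})\ \propto\ e^{\lambda(T_{t-1}-T_{t-m-1})}\prod_{\tau=t-m}^{t-1}\Pi(x_\tau,z_\tau).\tag{7}$$
The difference $T_{t-1}-T_{t-m-1}$ is evaluated along $z^{t-1}$. It involves only maps already chosen, and depends on the input only through $x_{t-m}^{t-1}$. The tests are $(w^0,f_t)$ and $(w^\lambda,g^\lambda_t)$, with $x=x_t$, for all such words and all $\lambda\in\Gamma_t$.

Each weight is at most $e^{-\alpha m+2\lambda m}\le e^{-\alpha m/2}$, so we may take $v=e^{-\alpha m/2}$. There are $J\le|\mathcal X|^{m+1}(8t^3+2)$ tests, so $\ln(2J)\le Cm$. Every error is thus bounded in absolute value by
$$3\sqrt{Cm}\,e^{-\alpha m/4}\le C'e^{-\alpha m/8}\le C'(2t)^{-\alpha b/8},$$
where $C$ and $C'$ depend only on $\Pi$. Choose $b$ so that the last expression is at most $\varepsilon_t$ for all $t\ge1$.

*Performance.* Fix $\mathbf x$ and condition on $Z^{t-m-1}=y$. The weights (7) are the conditional law of $Z^{t-1}$, multiplied by $W_{t-1}(\lambda)$ and normalized. The tests and (6) therefore give
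$$|E[\xi_t\mid y]|\le\varepsilon_t,\qquad E[W_t(\lambda)\mid y]\le(1+\varepsilon_t)E[W_{t-1}(\lambda)\mid y]\quad(\lambda\in\Gamma_t).$$
Averaging over $y$ yields (5), which is trivial for $t<t_0$. It also yields $|ET_n|\le\sum_t\varepsilon_t<1$. Since $D_n\le T_n+t_0$, Lemma 3 proves (2) with $\kappa_n=1$.

*Computation.* At time $t$ the filter solves only the rounding problem for the observed prefix $y=Z^{t-m_t-1}$. This problem involves $t^{O(1)}$ strings and tests. Its data are the values of $F_\tau$ for $t-m_t\le\tau\le t$, and of $s_\tau$ for $t-m_t\le\tau<t$, on extensions of $y$. For $\tau\ge t_0$ these maps were already computed at time $\tau$, because $\tau-m_\tau$ is nondecreasing and so the prefix used then is a prefix of $y$. Step $t$ thus takes $t^{O(1)}$ operations and evaluations of $F$.

### 4-C Channels With Noiseless Inputs

Now the input may consist mostly of noiseless symbols, and it may use them to steer the filter along a path on which rounding errors accumulate. We counter this with an observable check on the accumulated error.

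By the rank assumption, distinct noiseless inputs have distinct outputs. Let $\mathcal V$ be the set of outputs that no noiseless input produces. For $z\notin\mathcal V$, let $x(z)$ be the noiseless input producing $z$. A noisy row supported outside $\mathcal V$ would be a linear combination of noiseless rows. Hence
$$\beta=\min_{x\text{ noisy}}\Pi(x,\mathcal V)>0.$$

Choose $s^\circ\in\mathcal S$ such that $s^\circ(z)$ minimizes $\Lambda(x(z),\cdot)$ for every $z\notin\mathcal V$. If $s^\circ$ is used at a time when $x_t$ is noiseless, then $\xi_t\le0$ almost surely. Put
$$\gamma=\sqrt{\alpha/8},\qquad\lambda_0=\min\{1,\alpha\beta/24\},$$
and let $b$ be a constant to be chosen. Let $k_t$ count the noisy symbols in $x^t$, and let $M_t$ count the symbols of $z^t$ that lie in $\mathcal V$.

*Construction.* We define recursively which strings are *free*. Once the maps for times $1,\dots,t$ have been chosen, set
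$$T_t=\sum_{\substack{\tau\le t\\ z^{\tau-1}\text{ free}}}\xi_\tau\big(x_\tau,z^\tau,s_\tau(z^{\tau-1})\big),\qquad \hat T_t=\sum_{\substack{\tau\le t,\ z_\tau\notin\mathcal V\\ z^{\tau-1}\text{ free}}}\xi_\tau\big(x(z_\tau),z^\tau,s_\tau(z^{\tau-1})\big).$$
The second sum is a function of $z^t$ alone. On strings of positive probability, the two sums have the same terms at noiseless times, and so
$$M_t\le k_t,\qquad|T_t-\hat T_t|\le2k_t.\tag{8}$$
Declare $z^{t-1}$ free if
$$M_{t-1}\ge b\ln(2t)\quad\text{and}\quad\hat T_{t-1}\le\gamma\sqrt{(t-1)M_{t-1}}+4M_{t-1}/\beta.\tag{9}$$

On strings that are not free, let $s_t=s^\circ$. On the set $I$ of free strings of length $t-1$, choose $s_t$ by Lemma 2, with distributions $F_t(z^{t-1})$. The tests are $(w^0,f_t)$ and $(w^\lambda,g_t^\lambda)$, with $x=x_t$, for all $x^t\in\mathcal X^t$ and $\lambda\in\Gamma_t$, where now
$$w^\lambda(z^{t-1})=W_{t-1}(\lambda)\prod_{\tau<t}\Pi(x_\tau,z_\tau).$$

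*The error at free strings.* We prove (5) for all $\mathbf x$ by induction on $t$. Fix $\mathbf x$, write $k=k_{t-1}$, and take a free string of positive probability. By (8) and (9),
$$k\ge b\ln(2t),\qquad T_{t-1}\le\gamma\sqrt{(t-1)k}+6k/\beta.$$
It follows that, for $0\le\lambda\le\lambda_0$,
$$\ln W_{t-1}(\lambda)\le\Big(\lambda\gamma\sqrt{(t-1)k}-\frac{\lambda^2(t-1)}8\Big)+\frac{6\lambda k}\beta\le2\gamma^2k+\frac{\alpha k}4=\frac{\alpha k}2.$$
The string has probability at most $e^{-\alpha k}$, so its weight is at most $e^{-\alpha k/2}\le(2t)^{-\alpha b/2}$. By the induction hypothesis and Lemma 3, the weights sum to at most $EW_{t-1}(\lambda)\le2$. Lemma 2 therefore applies with
$$v=2(2t)^{-\alpha b/2},\qquad J\le|\mathcal X|^t(8t^3+2).\tag{10}$$

Since $\ln(2J)=O(t)$, a sufficiently large $b=b(\Pi)$ makes $3\sqrt{v\ln(2J)}\le\varepsilon_t$ for all $t\ge1$. When $z^{t-1}$ is not free, $T_t=T_{t-1}$ and $W_t(\lambda)\le W_{t-1}(\lambda)$. Combining this with the tests and (6), we obtain
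$$|E(T_t-T_{t-1})|\le\varepsilon_t,\qquad EW_t(\lambda)\le EW_{t-1}(\lambda)+\varepsilon_t\quad(\lambda\in\Gamma_t).$$
This implies (5) and completes the induction. Thus $|ET_n|<1$, and the conclusions of Lemma 3 hold for every $n$.

*The error at the other strings.* Let $B_n$ be the number of times $t\le n$ at which $x_t$ is noisy and $Z^{t-1}$ is not free. By the choice of $s^\circ$,
$$D_n\le T_n+B_n\quad\text{a.s.}\tag{11}$$

Let $k_*=\lceil(2b/\beta)\ln(2n)\rceil$, and consider a time $t\le n$ with $k=k_{t-1}\ge k_*$. The count $M_{t-1}$ is a sum of $k$ independent indicators, each of mean at least $\beta$. By Hoeffding's inequality,
$$P(M_{t-1}<\beta k/2)\le e^{-\beta^2k/2}.$$
If $M_{t-1}\ge\beta k/2$, the first condition in (9) holds. If in addition the second fails, then (8) gives
$$T_{t-1}\ge\hat T_{t-1}-2k>\gamma\sqrt{(t-1)\beta k/2}\ge c_1\sqrt{(t-1)k},$$
where $c_1=\min\{\gamma\sqrt{\beta/2},\lambda_0/4\}$. Take $\lambda=4c_1\sqrt{k/(t-1)}$, which is at most $\lambda_0$. Markov's inequality and $EW_{t-1}(\lambda)\le2$ bound the probability of this event by $2e^{-2c_1^2k}$. Hence, for some $c=c(\Pi)>0$,
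$$P(Z^{t-1}\text{ is not free})\le3e^{-ck_{t-1}}.$$

At the successive noisy times, $k_{t-1}$ takes the values $0,1,2,\dots$. If $B_n>j$, then $Z^{t-1}$ fails to be free at some noisy time $t\le n$ with $k_{t-1}\ge j$. So, for integers $j\ge k_*$,
$$P(B_n>j)\le\frac{3e^{-cj}}{1-e^{-c}}.$$
For a constant $K'=K'(\Pi)$, it follows that $EB_n\le K'\kappa_n$ and $P(B_n>K'(\kappa_n+u))\le e^{-u}$. Together with (11) and the bounds on $T_n$, this proves (2). The proof of Theorem 2 is complete. □

### 4-D Competition with a Finite Set of Filters

*Proof of Theorem 1:* Let $\mathcal G=\{\hat{\mathbf X}^1,\dots,\hat{\mathbf X}^N\}$, with predictors $F^1,\dots,F^N$. Take $F$ from Lemma 1 with $\eta=\sqrt{8\ln N/(n\sigma^2)}$. If $N=1$ or $\sigma=0$, take $F=F^1$ instead; the left side of (3) then vanishes. Let $\hat{\mathbf X}$ be a filter with predictor $F$, and let $\tilde{\mathbf X}$ be its counterpart from Theorem 2.

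For each $i$,
$$n\big[L_{\tilde{\mathbf X}}(x^n,Z^n)-L_{\hat{\mathbf X}^i}(x^n,Z^n,U^n)\big]=D_n+\sum_{t=1}^n\big[\ell(Z_t,F_t)-\ell(Z_t,F^i_t)\big]+\sum_{t=1}^n\Delta^i_t,\tag{12}$$
where
$$\Delta_t^i=\Big[\sum_sF_t(Z^{t-1})[s]\Lambda(x_t,s(Z_t))-\Lambda\big(x_t,\hat X^i_t(Z^t,U_t)\big)\Big]-\big[\ell(Z_t,F_t)-\ell(Z_t,F_t^i)\big].$$
By (1), the two brackets have the same conditional mean given $(Z^{t-1},U^{t-1})$. So, as in [21, Lemma 2], the $\Delta^i_t$ are martingale differences, and $|\Delta_t^i|\le1+r$.

Part 1 follows by taking expectations in (12), and using (2), (3) and $E\,r(Z_t)^2\le\sigma^2$.

For Part 2 we may assume $u\ge\ln N$, since otherwise there is nothing to prove. By the Hoeffding–Azuma inequality, except with probability $Ne^{-u}$, we have $\sum_t\Delta_t^i\le(1+r)\sqrt{2nu}$ for all $i$. Except with probability $e^{-u}$, we have $\sum_tr(Z_t)^2\le n\sigma^2+r^2\sqrt{nu/2}$. In that case the right side of (3) is at most
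$$\sigma\sqrt{\frac{n\ln N}2}+\frac{r^2}{4\sigma}\sqrt{u\ln N}\le\sigma\sqrt{\frac{n\ln N}2}+\frac{r^2u}{4\sigma}.$$
Substituting these bounds and (2) into (12) proves Part 2.

For Part 3, one evaluation of $F_t$ takes $O(Nt)$ operations, so Subsection 4-B gives the first assertion. The second is proved in Appendix A. □

## 5 Competition with Limited Access to the Experts

### 5-A Following the Leader Fails

The filter conjectured in [21, Section 6] imitates, at time $t$, the expert that minimizes $\sum_{\tau<t}\ell(z_\tau,F^i_\tau)$. Break ties by index, and consider a binary symmetric channel with crossover probability in $(0,1/2)$ and Hamming loss.

Define two experts recursively. The leader after $z^{t-1}$ is determined by $z^{t-1}$ and the experts' earlier outputs. At time $t$, let the leader output $1$ and the other expert output $0$, whatever $z_t$ is. On the all-zero input, the conjectured filter has normalized loss $1$. The normalized losses of the two experts sum to $1$. The regret is therefore at least $1/2$, for every $n$ and every realization of the noise.

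### 5-B Many Unobserved Sequences Must Be Examined

The failure extends far beyond this rule and this channel. Call $(\Pi,\Lambda)$ *trivial* if some $s\in\mathcal S$ minimizes $\rho_x(\cdot)$ for all $x$ simultaneously. In a trivial problem, always using $s$ is optimal on every sequence.

Describe a pair of deterministic experts by tables $\mathbf a_t:\mathcal Z^{t-1}\to\mathcal S^2$. A *$q$-query rule* is a deterministic procedure, the same for all pairs, that operates as follows. At time $t$ it receives $z^{t-1}$, the complete tables $\mathbf a_1,\dots,\mathbf a_{t-1}$, and the entry $\mathbf a_t(z^{t-1})$. It reads at most $q$ further entries of $\mathbf a_t$, possibly adaptively, and then outputs a map $s_t(z^{t-1})$. It may know $n$ and use unlimited computation. The rule is *selecting* if its output is always one of the two maps in $\mathbf a_t(z^{t-1})$.

Following the leader is a $0$-query rule. So is the filter of [21] when $U_t$ is replaced by any fixed function of $t$ and $z^t$, such as the output of a pseudorandom generator or a randomness extractor.

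**Theorem 3** *For every nontrivial $(\Pi,\Lambda)$ there is $c>0$ with the following property. Consider any $n$, and any $q$-query rule that is selecting or has $q=0$. There are two deterministic experts and a sequence $x^n$ such that the resulting filter $\tilde{\mathbf X}$ satisfies*
$$EL_{\tilde{\mathbf X}}(x^n,Z^n)-\min_{i=1,2}EL_{\hat{\mathbf X}^i}(x^n,Z^n)\ge\frac c{2q+1}.$$

*Proof:* We first find $s,s'\in\mathcal S$ and $\delta>0$ such that
$$\max_x\Big[\rho_x(s'')-\frac{\rho_x(s)+\rho_x(s')}2\Big]\ge\delta\qquad\text{for all }s''\in\mathcal S.\tag{13}$$
For a strictly positive distribution $\mu$ on $\mathcal X$, consider the minimizers of $\mu\cdot\rho$ over the finite set of vectors $\{\rho(s):s\in\mathcal S\}$. If the minimizer were unique for every such $\mu$, it would be locally constant in $\mu$, and hence constant. Letting $\mu$ tend to each point mass would then show that the problem is trivial.

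So some $\mu$ has at least two minimizers. Let $\rho(s),\rho(s')$ be two distinct minimizers at the smallest distance. If $\rho(s'')$ were componentwise at most their midpoint, it would also be a minimizer. As $\mu$ is strictly positive, it would equal the midpoint, contrary to the choice of the pair. This proves (13), since $\mathcal S$ is finite.

We now construct $x_t$ and $\mathbf a_t$, given $x^{t-1}$ and the earlier tables. For each $y\in\mathcal Z^{t-1}$, make a trial run of the rule at $y$, on the table that has $(s,s')$ at $y$ and $(s,s)$ elsewhere. Let $Q(y)$ be the set of other entries it reads. Let $\bar x(y)$ attain the maximum in (13), with $s''$ the output of this run.

Join each $y$ to the members of $Q(y)$. In this graph any $j$ vertices span at most $qj$ edges, so every subgraph has a vertex of degree at most $2q$. The graph can therefore be properly colored with $2q+1$ colors. Split the color classes according to the value of $\bar x$. This yields an independent set $\mathcal C$, on which $\bar x$ is constant, with
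$$P(Z^{t-1}\in\mathcal C)\ge\frac1{|\mathcal X|(2q+1)}.$$
Let $x_t$ be that constant value, and put $\mathbf a_t=(s,s')$ on $\mathcal C$. Outside $\mathcal C$, put $\mathbf a_t=(s,s)$ if the rule is selecting. Otherwise $q=0$, and we put $\mathbf a_t=(s^*,s^*)$ there, with $s^*$ minimizing $\rho_{x_t}$.

At $y\in\mathcal C$ the rule sees exactly what it saw in the trial run. Its conditional expected loss thus exceeds the average of the two experts' by at least $\delta$. At $y\notin\mathcal C$ the excess is nonnegative. Sum over $t$, and bound the better expert's expected loss by the average of the two. The theorem follows with $c=\delta/|\mathcal X|$. □

When all inputs are noisy, our filter for two deterministic experts is a selecting rule with $q\le|\mathcal Z|^{m_n}=n^{O(1)}$. Theorem 3 shows that, in a nontrivial problem, a selecting rule with regret $O(n^{-1/2})$ needs $q=\Omega(\sqrt n)$. For selecting rules on these channels, polynomially many queries per step are thus both necessary and sufficient. Appendix B shows that the exponent of $q$ in Theorem 3 is the best that holds for all channels.

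## 6 Discussion

For $|\mathcal G|\ge2$ and large $n$, our deterministic filter satisfies the inequalities of [21, Theorem 1] as stated there, the second for deviations up to a constant. To see this, note that $\Pi H=I$ forces $H$ to have an entry at least $1$ and an entry at most $0$. Hence $A\ge2$ and $r(z)\le\sum_x|H(z,x)|\le A$. Equality in the last step would require $H\ge0$ with row $z$ strictly positive, which would give $\Pi H$ a positive off-diagonal entry. So $\sigma\le r<A$.

For $n\ge n_0(\Pi,\Lambda,H)$, the bound in Part 1 is therefore smaller than the bound $A\sqrt{\ln|\mathcal G|/(2n)}$ of [21]. In Part 2, take $u=n\varepsilon^2/(8A^2)$ and use $r+3/2<7A/4$. For $n\ge n_0$ and $\varepsilon\le A^2/K$, the regret then reaches $\varepsilon+A\sqrt{\ln|\mathcal G|/(2n)}$ with probability at most $(|\mathcal G|+4)e^{-n\varepsilon^2/(8A^2)}$.

The horizon enters Theorem 1 only through $\eta$, as it does in the proof in [21]. Theorem 2 makes no use of the horizon, so horizon-free guarantees carry over. So do almost-sure ones: taking $u=2\ln n$ in (2) and applying the Borel–Cantelli lemma gives $\limsup_nD_n/n\le0$ a.s.

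Subsection 4-B does not use the rank assumption, and it only chooses maps in the support of $F_t$. If these maps are constant, the deterministic filter ignores the current observation. Thus, for channels without noiseless inputs, it also removes randomization from the prediction of noisy individual sequences [20].

Three points are left open. We do not know whether the logarithm in $\kappa_n$ is necessary. For channels with noiseless inputs, we can find the key only by exhaustive search. Finally, Theorem 3 does not cover rules that both make queries and depart from the experts' advice.

## 7 Conclusion

Over a channel of full row rank, randomization improves the expected normalized loss of a filter by at most $O((\log n)/n)$, and by at most $O(1/n)$ if all inputs are noisy. A deterministic filter can therefore compete with any finite reference class, in expectation and with high probability. Except in trivial problems, no deterministic rule achieves this for all classes by watching the experts only along the observed sequence.

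## Appendix

### A A Key of Polynomial Length

We replace Lemma 2 in Subsection 4-C by a choice with limited independence, using random polynomials [11] and a moment bound as in [3].

Let $\nu_t=t\lceil\log_2|\mathcal Z|\rceil$. First replace each $F_t(z^{t-1})$ by a distribution whose probabilities are multiples of $2^{-\nu_t}$, by rounding down and giving the remaining mass to a fixed map. This moves mass at most $|\mathcal S|2^{-t}$, and so changes the cumulative averaged loss by at most $|\mathcal S|$ on every path.

At time $t$, let $v$ and $J$ be as in (10), and let $d=O(t)$ be the least positive even integer with $2^d\ge J$. Embed $\mathcal Z^{t-1}$ in the field with $2^{\nu_t}$ elements by binary encoding, and draw a uniformly random polynomial of degree less than $d$ over this field. Its values at distinct points are uniform and $d$-wise independent. At each free string, read the value as a binary fraction, and let $s_t(z^{t-1})$ be the corresponding quantile of $F_t(z^{t-1})$.

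These choices have the prescribed marginals, and the $d$-th moment of each error $Y_j$ is the same as under full independence. Using $Y_j^d\le d!\,\theta^{-d}\cosh(\theta Y_j)$ and (4), with $\theta=\sqrt{d/v}$, we get
$$EY_j^d\le d^d(v/d)^{d/2}e^{9d/8}\le\big(4\sqrt{dv}\big)^d.$$
Some polynomial therefore has $\sum_jY_j^d\le J(4\sqrt{dv})^d$, and so $\max_j|Y_j|\le8\sqrt{dv}$. For $b$ large enough, this is at most $\varepsilon_t$ for all $t$. Subsection 4-C uses nothing else about the rounding, so (2) continues to hold.

The key lists the field and the chosen polynomial for each $t\le n$, which takes $\sum_tO(d\nu_t)=O(n^3)$ bits. Given the key, the filter updates $M_t$ and $\hat T_t$ along the observed sequence, checks (9), and evaluates $F_t$ and one polynomial at $z^{t-1}$. This completes the proof of Part 3 of Theorem 1. □

### B Sharpness of the Exponent in Theorem 3

**Theorem 4** *For every $\zeta\in(0,1)$ there is a binary symmetric channel with crossover probability in $(0,1/2)$ such that, under Hamming loss, for every $n$ and $q=2^m$, some selecting $q$-query rule has expected regret at most*
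$$\sigma\sqrt{\frac{\ln2}{2n}}+\frac mn+3q^{\zeta-1}.$$

*Proof:* Choose $\phi\in(0,1/2)$ whose binary entropy is at most $\zeta/2$ bits. Choose $\omega\in(0,1)$ with $\omega^\phi\le1/4$ and $1+\omega\le2^{\zeta/2}$, and let the crossover probability be $(1-\omega)/2$. Let $F$ be the predictor of Subsection 4-D. For $t\le m$, follow the first expert.

For $t>m$, fix $y\in\{0,1\}^{t-m-1}$ and put $p_i=F_t(yi)$ for $i\in\{0,1\}^m$. We round these distributions by linear algebra, in the manner of [2]. For distributions $p_i'$ on the supports of the $p_i$, let
$$e_x(i)=\sum_s\big(p'_i[s]-p_i[s]\big)\rho_x(s)\in[-1,1].$$
For $B\subseteq\{1,\dots,m\}$, let $\chi_B(i)=(-1)^{\sum_{j\in B}i_j}$. Impose the equations $\sum_i\chi_B(i)e_x(i)=0$ for $x\in\{0,1\}$ and $|B|\le\phi m$. There are at most $2\cdot2^{\zeta m/2}$ of them, and $p'=p$ is a solution. At a vertex of the solution polytope, the number of $p_i'$ that are not point masses is at most the number of equations. Take such a vertex by a fixed rule, and round those $p'_i$ to the first map in their supports.

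If the inputs in the window form the word $a$, the output $i$ has probability
$$P_a(i)=2^{-m}\sum_B\omega^{|B|}\chi_B(a)\chi_B(i)\le\Big(\frac{1+\omega}2\Big)^m.$$
At the vertex, only the sets with $|B|>\phi m$ contribute to $\sum_iP_a(i)e_x(i)$, which is therefore at most $2^m\omega^{\phi m}\le2^{-m}$. The final rounding adds at most $2\cdot2^{\zeta m/2}((1+\omega)/2)^m\le2q^{\zeta-1}$. So at each time $t>m$, the expected loss exceeds that of the filter with predictor $F$ by at most $3q^{\zeta-1}$. By (1) and (3), that filter has expected regret at most $\sigma\sqrt{\ln2/(2n)}$. □
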